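# The Label Complexity of Multiclass Weak Supervision under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-class classification from $n$ weak supervision sources, each with $q$ possible outputs. Let $V$ be the smallest error that the exact confusion matrices of the sources can guarantee, whatever their correlation. We determine how many labeled examples are needed to reach it.

For $2\le q\le k/2$, $n\ge 2\max\{q,\lceil\log_2k\rceil\}$ and $\varepsilon\le 1/(2q^2)$, expected error $V+\varepsilon$ takes $\min\{nk,\binom kq\}/\varepsilon^2$ labels, up to one logarithmic factor and factors polynomial in $q$. For fixed $q$, fixed $\alpha>1$ and small fixed $\varepsilon$, error $\alpha V+\varepsilon$ takes $\Theta(k^r\log n)$ labels, where $r=\min\{q,\lceil\alpha/(\alpha-1)\rceil\}$, provided $k$ is large and $n\ge k^{r+1}$.

An adversarial learner that uses only interval estimates attains the upper bounds. The lower bounds hold for every learner, even with unlimited unlabeled data. The main step shows that $V$ is attained by a weighted vote whose total weight is bounded independently of $n$.

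## 1. Introduction

Weak supervision replaces hand labels with the outputs of cheap and unreliable sources, such as rules or classifiers built for other tasks. These sources often share their mistakes. Mazzetto et al. (2021a) gave a multiclass method that makes no assumption on their joint behavior. It estimates the confusion matrix of each source on a labeled sample, places an interval around each entry, and trains against the worst labeling that respects the intervals. Each source may have its own label space.

The method is worthwhile only if the labeled sample can be small, and it has not been known how small. All the confusion entries can be estimated to a fixed accuracy from a number of labels logarithmic in the number of sources. However, the errors in these entries accumulate in the final guarantee, by an amount that existing analyses do not control.

We settle the question for the benchmark $V$, the best error that the exact confusion matrices guarantee under every correlation. The answer depends on the size of the sources' label space. When sources are plentiful, binary attributes need order $k^2$ labels and three-valued sources need order $k^3$. Sources that output one of the $k$ classes can need exponentially many in $k$. Accepting a constant multiple of $V$ lowers the exponent in discrete steps.

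**Contributions.** Let there be $k$ classes and $n$ sources with $q$ outputs each. Write $\binom{k}{\le q}=\sum_{j=1}^q\binom kj$.

1. We prove that $V$ is attained by a weighted vote of total weight at most $q^3\binom k{\le q}$, for every $n$ (§4.1).

2. We deduce that an adversarial learner with variance-sensitive intervals reaches error $V+\varepsilon$ from $\tilde O(\min\{nqk,\,q^3\binom k{\le q}\}/\varepsilon^2)$ labels. A weaker bound, still logarithmic in $n$, holds for every bounded loss (§4.2).

3. We show that $\tilde O(q^3\binom k{\le q}/\varepsilon^2)$ of the sources preserve $V$ within a factor $1+\varepsilon$. We also give a polynomial-time approximation scheme for $V$, and prove that computing it exactly is NP-hard (§4.3).

4. We prove nearly matching lower bounds for all learners (§5). For fixed $q$, $k\ge2q$, $\varepsilon\le1/(2q^2)$ and $n\ge\max\{k^{q+1},1/\varepsilon\}$, the label complexity is $\Theta(k^q\log n/\varepsilon^2)$.

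5. We find the exponent of $k$ for every approximation factor $\alpha>1$ (§5). For fixed $q$ and $\alpha$, small fixed $\varepsilon$, and large $k$ and $n$, it is $\min\{q,\lceil\alpha/(\alpha-1)\rceil\}$. Thus it equals $2$ for $\alpha\ge2$, and it rises to $3$ as soon as $\alpha<2$ if $q\ge3$.

## 2. Related Work

Classical label models assume conditionally independent sources (Dawid & Skene, 1979). The adversarial alternative was developed by Balsubramani & Freund (2015), Arachie & Huang (2019) and Mazzetto et al. (2021a;b). The risk bound of Mazzetto et al. (2021a) contains the diameter of the set of feasible labelings, which need not vanish even for exact statistics.

An & Dasgupta (2024) bound the cost of inexact statistics, for the log loss, by the interval width times the $\ell_1$ norm of the optimal weights. Our Theorem 4 bounds the corresponding norm for the game that defines $V$.

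The benchmark $V$ has been studied with exact confusion matrices. For binary attributes, Mazzetto et al. (2022) express it as a linear program of size exponential in $n$, and bound it from below using matchings between classes. In decision theory, de Oliveira et al. (2021) show that one source suffices for two states and two actions. They treat general problems by decomposing the decision problem among the sources, and Lemma 2 is a form of that duality. Constraints indexed by sets of classes also appear in minimax classification (Fathony et al., 2016; Mazuelas et al., 2020).

Quadratic dependence on $k$ is familiar from methods that separate classes pair by pair (Daniely et al., 2012; Dasgupta et al., 2018; Ahn et al., 2020). We know of no earlier result with the higher exponents found here. Our source selection uses importance sampling as in cut sparsification (Benczúr & Karger, 1996), and our lower bounds apply the standard methods of Fano and Assouad to new instances.

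## 3. Preliminaries

All proofs are in the appendix. Let $(x,y)$ be drawn from a distribution on $\mathcal X\times[k]$, and let $\lambda_1,\dots,\lambda_n:\mathcal X\to[q]$ be the sources, with $k,q\ge2$. The *confusion matrix* of source $i$ is
$$\mu_i(a,c)=\Pr(\lambda_i(x)=a,\ y=c).$$
A source with soft outputs is covered by drawing its output from its probability vector. Then $\mu_i$ is the statistic used in §4.3 of Mazzetto et al. (2021a).

Classifiers may randomize, and $R(h)$ is the risk of $h$. Let $\mathcal L\subseteq[0,1]^k$ be the compact convex set of loss vectors of the available predictions. Unless stated otherwise we use the 0-1 loss, for which $\mathcal L=\{\mathbf 1-\rho:\rho\text{ is a probability vector}\}$.

Let $\Gamma(\mu)$ be the set of distributions on $[q]^n\times[k]$ with confusion matrices $\mu$. The benchmark is
$$V=V(\mu)=\min_{h:[q]^n\to\mathcal L}\ \max_{P\in\Gamma(\mu)}\ \mathbb E_{(z,y)\sim P}[h(z)_y].$$
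For $I\subseteq[n]$, we write $V(\mu_I)$ for the same quantity using only the sources in $I$.

A learner receives the sources, the marginal distribution of $x$, and $m_L$ independent labeled examples. Let $m^*(\alpha,\varepsilon)$ be the least $m_L$ for which some learner has expected risk at most $\alpha V+\varepsilon$, for every distribution and every choice of $n$ sources with $q$ outputs.

The learner may use unlabeled data, but the benchmark does not. This is necessary for a bound that is sublinear in $n$. Take $x$ uniform on $[n]$, $\lambda_i(x)=\mathbf 1[x=i]$, and $y=f(x)$ for a random binary $f$. The confusion matrices and the pairwise agreement rates together guarantee zero error. Yet every learner with at most $n/2$ labels has expected error at least $1/4$.

## 4. Learning Algorithm

We work with votes in which sources assign penalties to classes. Let $w_i(a,c)\ge0$ be the penalty that source $i$ gives class $c$ when it outputs $a$. For an output vector $z\in[q]^n$, the *score* of class $c$ is $s_c(z)=\sum_iw_i(z_i,c)$. The expected score of the true class is $\langle w,\mu\rangle$, regardless of the correlation.

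**Definition 1 (Cover).** A nonnegative $w$ is a *cover* if, for every $z$, the vector $s(z)$ is entrywise at least some vector in $\mathcal L$. The classifier $h_w$ makes a prediction with such a loss vector.

**Lemma 2 (Duality).** Every cover satisfies $R(h_w)\le\langle w,\mu\rangle$, and $V$ is the minimum of $\langle w,\mu\rangle$ over all covers.

For the 0-1 loss, $w$ is a cover exactly when $\sum_c(1-s_c(z))_+\le1$ for all $z$. In that case $h_w$ predicts each class $c$ with probability at least $(1-s_c(z))_+$. For $S\subseteq[k]$, put
$$w_i(a,S)=\sum_{c\in S}w_i(a,c),\qquad \phi_i(S)=\min_a w_i(a,S),\qquad \phi(S)=\sum_i\phi_i(S).$$
Since $\phi(S)=\min_z\sum_{c\in S}s_c(z)$, the cover condition is equivalent to
$$\phi(S)\ge|S|-1\quad\text{for all }S\subseteq[k].\tag{1}$$

For $2\le t\le k$, call $w$ a *$t$-cover* if (1) holds whenever $|S|\le t$. Let $\alpha_t=t/(t-1)$ for $t<k$, and let $\alpha_k=1$.

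**Lemma 3 (Small Sets Suffice).** If $w$ is a $t$-cover, then $\alpha_tw$ is a cover.

> **Algorithm 1** Learning with Covers
>
> **Input:** labeled sample, level $t$, confidence parameter $\delta$
>
> 1. Compute the empirical confusion matrices $\hat\mu$. Set $L=\ln(2nqk/\delta)$ and $\tau=L/m_L$.
> 2. Set $\bar\mu=(\sqrt{\hat\mu}+\sqrt{2\tau})^2$ entrywise.
> 3. Find a $t$-cover $\hat w$ that minimizes $\langle w,\bar\mu\rangle$.
>
> **Return** the classifier $\hat h=h_{\alpha_t\hat w}$ and the guarantee $\hat V=\alpha_t\langle\hat w,\bar\mu\rangle$.

With one auxiliary variable for each $\phi_i(S)$, Step 3 is a linear program of size polynomial in $n$, $q$ and $\binom k{\le t}$.

### 4.1. Covers of Small Weight

The cost of replacing $\mu$ by $\bar\mu$ is governed by the total weight $\|w\|_1$. The next theorem is the main structural result. Define
$$W_t=\min\Big\{nqk,\ \ q^3\tbinom k{\le q},\ \ qt\tbinom k{\le t}\Big\}.$$

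**Theorem 4 (Pruning).** Let $w$ be a cover.

1. For the 0-1 loss and every $2\le t\le k$, there is a $t$-cover $w'\le w$ with $\|w'\|_1\le W_t$.
2. For any $\mathcal L$ and any $\varepsilon\in(0,1]$, there is a cover $w'$ with $\langle w',\mu\rangle\le\langle w,\mu\rangle+\varepsilon$ and $\|w'\|_1\le 2kq^3\binom k{\le q}/\varepsilon$.

With $t=k$, part 1 gives an exactly optimal cover of weight at most $q^3\binom k{\le q}$, although (1) has exponentially many constraints. The reason is that a source contributes to a set $S$ only if each of its $q$ outputs penalizes some class in $S$. Its contribution can therefore be charged to subsets of at most $q$ classes. Once such a subset has received enough charge, one of its classes is always ruled out, and further weight on it is unnecessary.

### 4.2. Statistical Learning Guarantees

**Theorem 5 (Risk Bound).** With probability at least $1-\delta$, Algorithm 1 satisfies
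$$R(\hat h)\le\hat V\le\alpha_t\Big(\sqrt V+\sqrt{8W_tL/m_L}\Big)^2 .$$
For a general $\mathcal L$, minimize over all covers in Step 3 and omit $\alpha_t$. Then, for any $\varepsilon\in(0,1]$, the same bound holds with $V+\varepsilon$ in place of $V$ and $2kq^3\binom k{\le q}/\varepsilon$ in place of $W_t$.

The required sample size is linear in $W_t$. This relies on variance-sensitive intervals, which Mazzetto et al. (2021a) suggested as a refinement. With Hoeffding intervals the same argument gives $W_t^2$.

The bound also applies to their minimax program over labelings of unlabeled data.

**Corollary 6 (Feasible Labelings).** Draw $m\ge m_L$ unlabeled points. Call a soft labeling of them feasible if its confusion statistics are entrywise at most $(\sqrt{\hat\mu}+\sqrt{8\tau})^2$. With probability at least $1-2\delta$, the true labeling is feasible, and the minimax empirical 0-1 risk over all randomized classifiers is at most
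$$\Big(\sqrt V+\sqrt{18W_kL/m_L}\Big)^2.$$

### 4.3. Applications

Covers also show how many of the sources are worth keeping.

**Theorem 7 (Selecting Sources).** Fix any $\mu$.

1. For every $\varepsilon\in(0,1]$, some set $I$ of $O\big(q^3\binom k{\le q}\varepsilon^{-2}\log(k/\varepsilon)\big)$ sources has $V(\mu_I)\le(1+\varepsilon)V$.
2. For every $2\le t\le k$, some set $I$ of at most $\binom k{\le t}$ sources has $V(\mu_I)\le\alpha_tV$.

They also determine the complexity of evaluating the benchmark.

**Proposition 8 (Computing $V$).** Given $\mu$, the value $V$ can be approximated within a factor $\alpha_t$ in time polynomial in the input size and $\binom k{\le t}$. Computing it exactly is NP-hard, even for $q=2$ and equally likely classes.

## 5. Lower Bounds

The hard instances use a simple kind of cover. Suppose that each output of each source *rejects* a set of classes. A class *survives* if no source rejects it.

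**Lemma 9 (Rejection).** Suppose that at most $\ell$ classes survive each output vector in $[q]^n$. Let $\theta$ be the expected number of sources that reject the true class. Then $V\le1-(1-\theta)/\ell$.

In our instances, every set of $q$ classes has a source that rejects one of its members. Which member is rejected depends on a secret, and the secrets must be learned one at a time.

**Theorem 10 (Label Complexity).** Let $2\le q\le k/2$, $n\ge2\max\{q,\lceil\log_2k\rceil\}$ and $0<\varepsilon\le1/(2q^2)$. With $D=\min\{nk,\binom kq\}$,
$$\frac{D}{24q^8\varepsilon^2}\ \le\ m^*(1,\varepsilon)\ \le\ \Big\lceil\frac{288q^4D}{\varepsilon^2}\ln\frac{4nqk}{\varepsilon}\Big\rceil .$$
If moreover $n\ge(8q)^4\binom kq$, then
$$m^*(1,\varepsilon)\ \ge\ \frac{\binom kq}{32q^3\varepsilon^2}\,\ln\Big\lfloor n\Big/\tbinom kq\Big\rfloor .$$

For fixed $q$ and $n\ge\max\{k^{q+1},1/\varepsilon\}$, these bounds give $\Theta(k^q\log n/\varepsilon^2)$.

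A source with $q$ outputs is also a source with more outputs. So the lower bound for $\lfloor k/2\rfloor$ outputs applies when $q=k\ge4$. For $n\ge 2k$ and $\varepsilon\le2/k^2$, the label complexity is then $\min\{n,2^k\}/\varepsilon^2$, up to a logarithmic factor and factors polynomial in $k$.

**Theorem 11 (Approximation Factors).** Fix $q\ge2$ and $\alpha>1$. Let
$$r=\min\Big\{q,\Big\lceil\frac{\alpha}{\alpha-1}\Big\rceil\Big\},\qquad g=1-\alpha\Big(1-\frac1{r-1}\Big),$$
and note that $g>0$. Fix $0<\varepsilon\le g/2$. The following hold for all large $k$, with constants depending on $q$, $\alpha$ and $\varepsilon$.

1. If $n\ge k^{r+1}$, then $m^*(\alpha,\varepsilon)=\Theta(k^r\log n)$. Algorithm 1 attains this bound in polynomial time.
2. Some set $I$ of $O(k^r\log k)$ sources always has $V(\mu_I)\le\alpha V$. On some instances, every such set has $\Omega(k^r)$ sources.

## 6. Conclusion

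Under arbitrary correlation, the label complexity of reaching the guarantee of exact confusion matrices grows only logarithmically with the number of sources, once they are plentiful. Its exponent in the number of classes is set by the size of the sources' label space and by the approximation factor. Interval estimates of single sources attain the optimal rate up to the factors in Theorem 10, so neither unlabeled data nor joint labeled observations improve it further in the worst case.

Three gaps remain. The polynomial factors in $q$ are not optimized. The logarithmic factor is proved necessary only for large $n$. For the worst bounded loss, our bounds place the exponent of $k$ between $q$ and $q+1$.

## References

Ahn, S., Özgür, A., and Pilanci, M. Global multiclass classification and dataset construction via heterogeneous local experts. arXiv:2005.10848, 2020.

An, S. and Dasgupta, S. Convergence behavior of an adversarial weak supervision method. In *UAI*, 2024.

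Arachie, C. and Huang, B. Adversarial label learning. In *AAAI*, 2019.

Balsubramani, A. and Freund, Y. Optimally combining classifiers using unlabeled data. In *COLT*, 2015.

Benczúr, A. A. and Karger, D. R. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.

Daniely, A., Sabato, S., and Shalev-Shwartz, S. Multiclass learning approaches: A theoretical comparison with implications. In *NeurIPS*, 2012.

Dasgupta, S., Dey, A., Roberts, N., and Sabato, S. Learning from discriminative feature feedback. In *NeurIPS*, 2018.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Journal of the Royal Statistical Society C*, 28(1):20–28, 1979.

de Oliveira, H., Ishii, Y., and Lin, X. Robust aggregation of correlated information. arXiv:2106.00088, 2021.

Fathony, R., Liu, A., Asif, K., and Ziebart, B. Adversarial multiclass classification: A risk minimization perspective. In *NeurIPS*, 2016.

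Lund, C. and Yannakakis, M. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5):960–981, 1994.

Mazuelas, S., Zanoni, A., and Pérez, A. Minimax classification with 0-1 loss and performance guarantees. In *NeurIPS*, 2020.

Mazzetto, A., Cousins, C., Sam, D., Bach, S. H., and Upfal, E. Adversarial multiclass learning under weak supervision with performance guarantees. In *ICML*, 2021a.

Mazzetto, A., Sam, D., Park, A., Upfal, E., and Bach, S. H. Semi-supervised aggregation of dependent weak supervision sources with performance guarantees. In *AISTATS*, 2021b.

Mazzetto, A., Menghini, C., Yuan, A., Upfal, E., and Bach, S. H. Tight lower bounds on worst-case guarantees for zero-shot learning with attributes. In *NeurIPS*, 2022.

## A. Deferred Proofs

### A.1. Upper Bounds

**Proof of Lemma 2.** The loss of $h_w$ on $(z,y)$ is at most $s_y(z)$. The expectation of $s_y(z)$ is $\langle w,\mu\rangle$ under every $P\in\Gamma(\mu)$. This proves the first claim, and shows that $V\le\langle w,\mu\rangle$.

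Conversely, let $h$ attain $V$. The maximum over $\Gamma(\mu)$ is a feasible and bounded linear program. Its dual gives real numbers $u_i(a,c)$ with $\langle u,\mu\rangle=V$ and $\sum_iu_i(z_i,c)\ge h(z)_c$ for all $z$ and $c$.

Let $b_i(c)=\min_au_i(a,c)$. Taking a minimizing $z$ shows that $\sum_ib_i(c)\ge0$. Subtract $b_i(c)$ from each $u_i(\cdot,c)$, and add $\sum_ib_i(c)$ to $u_1(\cdot,c)$. The result is nonnegative and has the same scores. It is therefore a cover of cost $V$. ∎

**Proof of Lemma 3.** Only sets with $|S|>t$ need checking. For a uniformly random $t$-subset $T$ of $S$, we have $w_i(a,S)=\frac{|S|}t\,\mathbb E[w_i(a,T)]$. Hence
$$\phi(S)\ge\frac{|S|}t\,\mathbb E[\phi(T)]\ge\frac{|S|(t-1)}t=\frac{|S|}{\alpha_t}.\qquad∎$$

**Proof of Theorem 4.** Throughout, $\phi_i$, $\phi$ and $s$ refer to $w$. We begin with two facts.

*Fact A.* If $0<\beta\le\phi(T)$, there is $w^T\le w$ with $\|w^T\|_1=q\beta$ whose scores on $T$ sum to $\beta$ for every $z$.

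To see this, set
$$w^T_i(a,c)=\frac{\beta}{\phi(T)}\cdot\frac{\phi_i(T)}{w_i(a,T)}\cdot w_i(a,c)$$
for $c\in T$, with $0/0=0$, and set the other entries to zero. Then $w^T_i(a,T)=\beta\phi_i(T)/\phi(T)$ for every $a$.

*Fact B.* For every source $i$, output $a$, set $S$ and class $c\in S$,
$$\min\{w_i(a,c),\phi_i(S)\}\le\sum_{T:\ c\in T\subseteq S,\ |T|\le q}\phi_i(T).$$

Let $u$ be the left side, and assume $u>0$. Put $c_a=c$. For each output $b\ne a$, draw $c_b\in S$ with probability $w_i(b,c_b)/w_i(b,S)$. The random set $\mathbf T=\{c_1,\dots,c_q\}$ contains $c$ and has at most $q$ elements. Fix a possible value $T$. For $b\ne a$,
$$\Pr(\mathbf T=T)\le\Pr(c_b\in T)=\frac{w_i(b,T)}{w_i(b,S)}\le\frac{w_i(b,T)}u.$$
The bound $\Pr(\mathbf T=T)\le w_i(a,T)/u$ also holds, because $w_i(a,T)\ge u$. Thus $u\Pr(\mathbf T=T)\le\phi_i(T)$. Summing over $T$ proves Fact B.

*The bounds $nqk$ and $qt\binom k{\le t}$.* Clipping every entry of $w$ at $1$ leaves $\min\{s_c(z),1\}$ unchanged. It therefore gives a cover of weight at most $nqk$. Next, apply Fact A with $\beta=|T|-1$ to every $T$ with $2\le|T|\le t$. The entrywise maximum of the resulting $w^T$ is a $t$-cover of weight at most $qt\binom k{\le t}$.

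*The main construction.* Fix $\Lambda\ge1$. Call a set $T$ with $1\le|T|\le q$ *heavy* if $\phi(T)\ge|T|$, and *light* otherwise. For each heavy $T$, take $w^T$ from Fact A with $\beta=|T|$. Define
$$w^\circ_i(a,c)=\min\Big\{w_i(a,c),\ \Lambda\sum_{T\text{ light},\ c\in T}\phi_i(T)\Big\}.$$
Let $w'$ be the entrywise maximum of $w^\circ$ and all the $w^T$. Then $w'\le w$, and
$$\|w'\|_1\le q\Lambda\sum_{T\text{ light}}|T|\,\phi(T)+q\sum_{T\text{ heavy}}|T|\le\Lambda q^3\tbinom k{\le q}.$$

Let $s'$ denote the scores of $w'$. Fix $z$, and let $S=\{c:s'_c(z)<1\}$. The scores $s'$ on a heavy set $T$ sum to at least $|T|$. So $S$ contains no heavy set.

Call source $i$ *cut* if $w'_i(z_i,c)<w_i(z_i,c)$ for some $c\in S$. For such a $c$, the minimum defining $w_i^\circ(z_i,c)$ equals its second term. All nonempty subsets of $S$ of size at most $q$ are light, so Fact B gives
$$w_i(z_i,c)>w'_i(z_i,c)\ge\Lambda\min\{w_i(z_i,c),\phi_i(S)\}.$$
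Since $\Lambda\ge1$, the last minimum must be $\phi_i(S)$. Every cut source therefore satisfies
$$\phi_i(S)\le w'_i(z_i,S)/\Lambda.\tag{2}$$

Define $\tilde z$ from $z$ by switching each cut source to an output that attains $\phi_i(S)$. The other sources keep their outputs, and they give the same penalties to the classes in $S$ under $w$ and $w'$.

*The bound $q^3\binom k{\le q}$.* Take $\Lambda=1$. By (2) and (1),
$$\sum_{c\in S}s'_c(z)\ge\sum_{c\in S}s_c(\tilde z)\ge|S|-1.$$
Hence $\sum_c(1-s'_c(z))_+\le1$. As $z$ was arbitrary, $w'$ is a cover, and so it is a $t$-cover. This completes part 1.

*Part 2.* Take $\Lambda=k/\varepsilon$. For $c\in S$, (2) gives
$$s_c(\tilde z)\le s'_c(z)+\sum_{i\text{ cut}}\phi_i(S)\le s'_c(z)+\frac1\Lambda\sum_{d\in S}s'_d(z)\le s'_c(z)+\varepsilon.$$
For $c\notin S$, we have $s'_c(z)\ge1$. So any vector of $\mathcal L\subseteq[0,1]^k$ that lies below $s(\tilde z)$ also lies below $s'(z)+\varepsilon\mathbf 1$. Adding $\varepsilon$ to every entry of $w'_1$ thus gives a cover. This adds $\varepsilon$ to the cost and $qk\varepsilon\le\Lambda q^3\binom k{\le q}$ to the weight. ∎

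**Proof of Theorem 5.** Apply the Chernoff and Bernstein inequalities to each of the $nqk$ entries. With probability at least $1-\delta$, all entries satisfy
$$\mu-\sqrt{2\mu\tau}\le\hat\mu\le\mu+\sqrt{2\mu\tau}+\tau.$$
This implies $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{2\tau}$, and hence $\sqrt\mu\le\sqrt{\bar\mu}\le\sqrt\mu+\sqrt{8\tau}$.

By Lemmas 2 and 3, $R(\hat h)\le\alpha_t\langle\hat w,\mu\rangle\le\hat V$. Let $w'$ be obtained by applying Theorem 4 to an optimal cover. By optimality of $\hat w$ and Minkowski's inequality,
$$\sqrt{\langle\hat w,\bar\mu\rangle}\le\sqrt{\langle w',\bar\mu\rangle}\le\sqrt{\langle w',\mu\rangle}+\sqrt{8\tau\|w'\|_1}.$$
The two parts of Theorem 4 give the two claims. ∎

**Proof of Corollary 6.** Let $\mu'$ be the statistics of the true labeling of the unlabeled points. Since $m\ge m_L$, with probability at least $1-2\delta$ both $\sqrt{\mu'}$ and $\sqrt{\hat\mu}$ are within $\sqrt{2\tau}$ of $\sqrt\mu$. The true labeling is then feasible, and every feasible labeling has statistics at most $(\sqrt\mu+\sqrt{18\tau})^2$.

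Let $w'$ be an optimal cover of weight at most $W_k$. Under any labeling, the empirical risk of $h_{w'}$ is at most the inner product of $w'$ with the statistics of that labeling. Minkowski's inequality completes the proof. ∎

**Proof of Theorem 7.** *Part 1.* Let $w$ be an optimal cover of weight at most $W=q^3\binom k{\le q}$. Put
$$\xi=\varepsilon/3,\qquad\eta=\frac{\xi^2}{2\ln(16k^2/\xi)}.$$
Keep each source independently with probability $p_i=\min\{1,\|w_i\|_1/\eta\}$, and divide the weights of each kept source by $p_i$.

Fix $S$ with $|S|=j\ge2$. The new value of $\phi(S)$ has mean at least $j-1$. It is a sum of independent terms in $[0,\eta]$, once the deterministic terms are split into small pieces. By the Chernoff bound, it falls below $(1-\xi)(j-1)$ with probability at most $(\xi/(16k^2))^{j-1}$. The union bound over all $S$ is at most $\xi/15$.

More than $2W/\eta$ sources are kept with probability at most $e^{-W/(3\eta)}\le\xi/16$. By Markov's inequality, the cost exceeds $(1+\xi)V$ with probability at most $1/(1+\xi)\le1-\xi/2$. Some outcome therefore avoids all three events. Dividing its weights by $1-\xi$ gives a cover of cost at most $\frac{1+\xi}{1-\xi}V\le(1+\varepsilon)V$.

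*Part 2.* Fix an optimal cover $w$. Minimize $\sum_i\beta_i\langle w_i,\mu_i\rangle$ over $\beta\ge0$, subject to $\sum_i\beta_i\phi_i(S)\ge|S|-1$ for all $S$ with $2\le|S|\le t$. The value is at most $V$, and a basic optimal solution has at most $\binom k{\le t}$ nonzero coordinates. Apply Lemma 3. ∎

**Proof of Proposition 8.** By Lemmas 2 and 3, the least cost of a $t$-cover lies in $[V/\alpha_t,V]$. It is the value of a linear program of the stated size.

For hardness, let $G$ be a graph on $[k]$ with fractional chromatic number $\chi_f$. Computing $\chi_f$ is NP-hard (Lund & Yannakakis, 1994). Take equally likely classes and two kinds of binary sources.

- Each class $d$ has a *flag*, which fires with probability $1/2$ on class $d$ and never on other classes.
- Each edge $c<c'$ has a source that outputs $0$ on class $c$, outputs $1$ on class $c'$, and outputs a fair bit on other classes.

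We show that $1-V=\frac12+\frac{\chi_f}{2k}$.

Let $f$ be an optimal fractional clique. Thus $f\ge0$, $\sum_cf_c=\chi_f$, and $f$ sums to at most $1$ on every independent set. If a flag fires, predict its class. Otherwise, the classes compatible with all edge sources form an independent set containing $y$, and we predict each such $c$ with probability at least $f_c$. The accuracy is at least $\frac12+\frac{\chi_f}{2k}$ under every $P\in\Gamma(\mu)$.

Conversely, take an optimal fractional coloring $(\nu_J)$ that covers each vertex exactly once. For each independent set $J$, let $z^J$ have no flag firing, and let the source of edge $c<c'$ output $\mathbf 1[c'\in J]$. Put mass $\nu_J/(2k)$ on $(z^J,d)$ for each $d\in J$. This uses half of each class $d$.

On the other half, let the flag of $d$ fire. Sources of edges containing $d$ take their forced values. Any other edge source outputs $1$ with probability $1-p$, where $p$ is its frequency of $1$ on the first half of class $d$. This distribution lies in $\Gamma(\mu)$, and no classifier has accuracy above $\frac12+\sum_J\frac{\nu_J}{2k}$ on it. ∎

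### A.2. Lower Bounds

**Proof of Lemma 9.** The number $\theta$ depends only on $\mu$. So under every $P\in\Gamma(\mu)$, the true class survives with probability at least $1-\theta$. Predict each survivor with probability at least $1/\ell$. ∎

**A family of instances.** Let $2\le r\le b$. Let $\mathcal B$ be a family of $M$ subsets of $[k]$ of size $b$, called *blocks*, any two of which share fewer than $r$ classes. Fix $N\ge1$ and $\gamma\in(0,1]$.

An input is $x=(B,Z_1,\dots,Z_N)$. Here $B$ is a uniformly random block, and the $Z_v$ are independent uniformly random $(r-1)$-subsets of $B$. Each block has a secret $v_B\in[N]$. The label is $c\in B$ with probability $K(c\mid Z_{v_B})$, where
$$K(c\mid Z)=\frac{1-\gamma}b+\frac{\gamma\,\mathbf 1[c\in Z]}{r-1}.$$

For each $r$-subset $T$ of $[k]$ and each $v\in[N]$, there is a source $\lambda_{T,v}$ with outputs in $T$. It outputs the least element of $T\setminus Z_v$ if $T\subseteq B$, and the least element of $T\setminus B$ otherwise. Neither the sources nor the distribution of $x$ depend on the secrets. Constant sources can be added to bring the total to $n$.

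Each $T$ lies in at most one block. Designate $\lambda_{T,v_{B'}}$ if $T$ lies in a block $B'$, and $\lambda_{T,1}$ otherwise. Let each designated source reject the class that it outputs. Then at most $r-1$ classes survive any output vector. A designated source can reject the true class only if $T\subseteq B$, and in that case it outputs a class outside $Z_{v_B}$. Lemma 9 gives
$$V\le1-\frac1{r-1}\ \ \text{if }\gamma=1,\qquad\quad V\le1-\frac1r-\frac{\gamma}{r(r-1)}\ \ \text{if }b=r.\tag{3}$$
In the second case we used $\theta=(1-\gamma)/r$.

Write
$$\Delta=\gamma\Big(\frac1{r-1}-\frac1b\Big),\qquad\chi=\gamma^2\Big(\frac b{r-1}-1\Big).$$
Then $K(c\mid Z)\le1/b+\Delta$, and $\chi$ is the $\chi^2$ divergence of $K(\cdot\mid Z)$ from the uniform distribution on $B$.

**Lemma 12 (Accuracy Bound).** Let $N\ge2$, and let the secrets be independent and uniform. Every learner has expected accuracy at most
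$$\frac1b+\sqrt{\chi/b}\;N^{-1/4}+\frac{2\Delta\,(m_L\chi/M+\ln2)}{\ln N}.$$

*Proof.* Let $I_B$ be the mutual information between $v_B$ and the learner's data, including its random bits. Compare the labeled sample with one whose labels are uniform on their blocks. This shows that the information about all the secrets together is at most $m_L\chi$. The secrets are independent, so
$$\sum_BI_B\le m_L\chi.\tag{4}$$

Fix the data, and let $\rho(x)$ be the predicted probability vector. For a block $B$, define
$$G_B(v)=\mathbb E_{Z_1,\dots,Z_N}\sum_{c\in B}\rho_c(x)\big(K(c\mid Z_v)-1/b\big).$$
The accuracy on $B$ is at most $1/b+G_B(v_B)$, and $G_B(v)\le\Delta$.

The random vectors $(K(c\mid Z_v)-1/b)_{c\in B}$, for $v\in[N]$, are independent and centered, with mean squared norm $\chi/b$. Bessel's inequality gives $\sum_vG_B(v)^2\le\chi/b$. Hence at most $\sqrt N$ values of $v$ have $G_B(v)>\sqrt{\chi/b}\,N^{-1/4}$.

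By Fano's inequality for lists, $v_B$ is among these values with probability at most $(I_B+\ln2)/\ln\sqrt N$. Average over $B$ and use (4). ∎

**Proof of Theorem 10.** *Upper bound.* Run Algorithm 1 with $t=k$ and $\delta=\varepsilon/2$. Since $q\le k/2$, we have $W_k\le q^4D$. At the stated sample size, Theorem 5 gives risk at most $(\sqrt V+\varepsilon/6)^2\le V+\varepsilon/2$ with probability at least $1-\varepsilon/2$.

*Parameters for the lower bounds.* Take $b=r=q$ and $\gamma=2\varepsilon q(q-1)\le1$. Then $\Delta=2\varepsilon$ and $\chi=\gamma^2/(q-1)\le4q^3\varepsilon^2$.

*Second lower bound.* Let $\mathcal B$ consist of all $q$-subsets of $[k]$, and let $N=\lfloor n/M\rfloor\ge(8q)^4$. By (3), a successful learner has expected accuracy at least $1/q+\Delta/2$.

In Lemma 12, we have $\sqrt{\chi/q}\,N^{-1/4}\le q\Delta N^{-1/4}\le\Delta/8$. Since $N\ge2^{16}$, we also have $2\ln2/\ln N\le1/8$. Therefore $2m_L\chi/(M\ln N)\ge1/4$, which gives the claim.

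*First lower bound.* This instance uses fewer sources. Let $k_0\le k$ be the largest integer with $\binom{k_0}{q-1}\le n/2$. Then $k_0\ge q$. Form $\lfloor k/k_0\rfloor$ groups of $k_0$ classes, and write their classes as $(j,c)$, with group $j$ and $c\in[k_0]$. Leftover classes never occur and are always rejected.

The input is a uniformly random pair $(j,T)$, where $T$ is a $q$-subset of $[k_0]$. Each input has an independent uniform secret $\sigma(j,T)\in T$. The label is $(j,c)$ with probability $K(c\mid T\setminus\{\sigma(j,T)\})$, for $c\in T$. The sources are as follows.

- At most $\lceil\log_2k\rceil$ sources output the bits of $j$. Each rejects the groups whose bit differs.
- For each $(q-1)$-subset $U$ of $[k_0]$, a source outputs $\star$ if $U\subseteq T$, and the least element of $U\setminus T$ otherwise. Output $u\in U$ rejects $(j',u)$ for all $j'$. Output $\star$ rejects each $(j',c)$ with $c\notin U$ and $\sigma(j',U\cup\{c\})=c$.

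There are at most $n$ sources. For any output vector, the survivors lie in a single group $j'$. They cannot include a $q$-set $T'$, because the source with $U=T'\setminus\{\sigma(j',T')\}$ rejects a member of $T'$ whatever it outputs.

The true class is rejected only if it is $(j,\sigma(j,T))$, and then by exactly one source. So $\theta=(1-\gamma)/q$, and Lemma 9 gives $V\le1-1/q-\Delta$.

Let $M$ now be the number of inputs. If $k_0=k$, then $M=\binom kq$. Otherwise $\binom{k_0+1}{q-1}>n/2$, and
$$M\ge\frac k{2k_0}\binom{k_0}q=\frac k{2q}\binom{k_0-1}{q-1}\ge\frac k{2q}\cdot\frac2{q(q+1)}\binom{k_0+1}{q-1}\ge\frac{nk}{3q^3}.$$
In both cases $M\ge D/(3q^3)$.

Fix an input, and let $\pi$ be the posterior of its secret. The posterior accuracy on that input is at most
$$\frac1q+\Delta\max_{c\in T}(1-q\pi_c)\le\frac1q+\Delta q\,\mathrm{TV}(\pi,\mathrm{uniform}).$$
Inequality (4) holds for these secrets by the same argument. With Pinsker's and Jensen's inequalities, it bounds the expected accuracy by
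$$\frac1q+\Delta q\sqrt{\frac{m_L\chi}{2M}}.$$
Success requires accuracy at least $1/q+\Delta/2$. Hence $m_L\ge M/(2q^2\chi)\ge D/(24q^8\varepsilon^2)$. ∎

**Proof of Theorem 11.** Since $r-1<\alpha/(\alpha-1)$, we have $g>0$.

*Upper bounds.* Let $t=\lceil\alpha/(\alpha-1)\rceil$. Then $\alpha_t\le\min\{\alpha,2\}$ and $W_t=O(k^r)$. Theorem 5 with $\delta=\varepsilon/2$ gives the bound on labels, and the linear program has polynomial size. The bound on sources follows from part 1 of Theorem 7 if $r=q$, and from part 2 if $r=t$.

*The instance.* Let $b=\max\{r,\lceil8/g\rceil\}$ and $k\ge2b^2$. Choose a prime $p$ with $k/(2b)\le p\le k/b$, so that $p\ge b$. Fix $b$ points of $\mathbb F_p$. Let the blocks be the graphs, on these points, of the polynomials of degree less than $r$.

These blocks use $bp\le k$ classes. There are $M=p^r=\Omega(k^r)$ of them, and any two share fewer than $r$ classes. Take $\gamma=1$. Each source has $r\le q$ outputs, and (3) gives $\alpha V\le1-g$.

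*Labels.* Take $N=\lfloor n/k^r\rfloor$. Since $n\ge k^{r+1}$, we have $\ln N=\Omega(\log n)$. A successful learner has expected accuracy at least $g/2\ge4/b$.

In Lemma 12, $\Delta\le1$ and $\chi\le b$. For large $k$, we also have $N^{-1/4}+2\ln2/\ln N\le1/b$. It follows that $2m_Lb/(M\ln N)\ge2/b$. Thus $m_L\ge M\ln N/b^2=\Omega(k^r\log n)$.

*Sources.* Take $N=1$, and fix a set $I$ of sources. The output of $\lambda_{T,1}$ depends on $Z_1$ only when $T\subseteq B$, and each $T$ lies in at most one block. So for all but at most $|I|$ blocks, the outputs of the sources in $I$ are determined by $B$, while the label is uniform on $B$.

Every classifier based on $I$ therefore has accuracy at most $1/b+|I|/M$. If $V(\mu_I)\le\alpha V$, this is at least $g\ge8/b$. Hence $|I|\ge7M/b=\Omega(k^r)$. ∎
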